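# Which Kernels Make the Simple Estimate of the Mode Universally Consistent?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\theta_n$ be the observation at which a kernel estimate of a density $f$ on $\mathbb R^d$ is largest. We ask whether $f(\theta_n)$ converges in probability to the essential supremum of $f$ for every bounded $f$. Among compactly supported, radially nonincreasing kernels, none has this property when $d\ge2$. When $d=1$, a kernel that is smooth between its center and the ends of its support has the property if and only if it has a corner at the origin and is continuously differentiable elsewhere. One random step from $\theta_n$ restores consistency for all kernels, dimensions and densities. Almost sure convergence is impossible for any estimate, even over continuous densities with a unique mode.

*Index Terms* — **Mode, kernel estimate, universal consistency, choice of kernel, integrated random walk.**

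*AMS Classification*: **62G05, 62G20.**

## 1 Introduction

Let $X_1,X_2,\ldots$ be independent random vectors with density $f$ on $\mathbb R^d$. Write $S_n=\{X_1,\ldots,X_n\}$ and
$$f_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big).$$
Following Devroye [8], Abraham, Biau and Cadre [1] estimate the mode $\theta$ of $f$ by
$$\theta_n\in\operatorname{argmax}_{S_n}f_n .$$
This avoids the numerical search needed for Parzen's estimate $\hat\theta_n\in\operatorname{argmax}_{\mathbb R^d}f_n$ [14]. They prove that $\theta_n\to\theta$ almost surely if $f$ is continuous near $\theta$ and the diameter of $A(\varepsilon)=\{f>f(\theta)-\varepsilon\}$ tends to zero with $\varepsilon$. To explain the second condition, they exhibit a density whose tails carry spikes of height approaching $f(\theta)$, in which $\theta_n$ may be caught.

For a user who wants a highly likely observation, such a spike is harmless, provided that $\theta_n$ lies near its top. This suggests comparing $f(\theta_n)$ with
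$$M=\operatorname{ess\,sup}f .$$
Judging a maximizer by the value it reaches is customary in optimization, and natural in the multimodal setting of [8]. It suits $\theta_n$ particularly well. Since $\theta_n$ is an observation, $f(\theta_n)$ is almost surely unchanged when $f$ is modified on a null set. The following question therefore makes sense without continuity, and even without a mode.

*Does $f(\theta_n)\to M$ for every bounded density?*

We have not found this question in the literature, which is surveyed by Chacón [5]. Romano [15] gives general consistency and optimality results, and [2] compares $\theta_n$ with $\hat\theta_n$. Herrmann and Ziegler [12] obtain rates without differentiability. Dasgupta and Kpotufe [6] and Sinha and Tosh [18] maximize other density estimates over the sample. Arias-Castro, Qiao and Zheng [3] find the minimax rate for peaks of any power shape. These works localize the estimate near an isolated peak. Here there may be no such peak, and $f$ may have holes on every scale between the bandwidth and the spacing of the data. It is easy to see that the local *average* of $f$ at $\theta_n$ tends to $M$. The difficulty is to decide whether maximization drives $\theta_n$ into the holes.

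We show that the answer depends on the dimension and on the shape of the kernel. The uniform, triangular, Epanechnikov and biweight kernels all fail. The kernel $\frac32(1-|x|)_+^2$ succeeds for every bounded density on the line, under the same bandwidth conditions as in [1].

Section 2 states the results and Section 3 comments on them. Section 4 contains the proofs, apart from an estimate on Poisson processes, which is given in the appendix.

## 2 Main results

As in [1], $K$ is a bounded, compactly supported probability density and a nonincreasing function of the Euclidean norm. Its support has radius $a$. We take $K$ continuous at the origin, since the value $K(0)$ does not affect $\theta_n$. Throughout,
$$h_n\to0\qquad\text{and}\qquad nh_n^d/\log n\to\infty. \tag{2.1}$$
Ties are broken by any measurable rule. We denote by $\mathcal C$ the class of continuous densities that attain their supremum at exactly one point $\theta$.

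### 2.1 Universal consistency of $\theta_n$

When $d=1$, we assume in the next theorem that the restriction of $K$ to $(0,a)$ extends to a $C^2$ function on $[0,a]$.

**Theorem 2.1** *The following assertions are equivalent.*

(i) *$f(\theta_n)\to M$ in probability for every bounded density $f$.*

(ii) *$f(\theta_n)\to f(\theta)$ in probability for every $f\in\mathcal C$.*

(iii) *$d=1$ and*
$$K'(0+)<0,\qquad K(a-)=K'(a-)=0. \tag{2.2}$$

*If* (iii) *fails, there are $f\in\mathcal C$ and a deterministic subsequence $(n_k)$ such that $\limsup_kf(\theta_{n_k})<f(\theta)$ a.s. When $d\ge2$, or $d=1$ and $K'(0+)=0$, one can arrange that $f(\theta_{n_k})\to0$ a.s. The same statements hold for $\hat\theta_n$ whenever it is defined.*

The kernels proportional to $(1-|x|)_+^p$, $p\ge2$, satisfy (2.2). The triangular kernel has the required corner at the origin, but is disqualified by its corners at $\pm1$.

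### 2.2 One random step

Given the data, let $\tau_n$ be equal to $X_i$ with probability proportional to $K((\theta_n-X_i)/h_n)$.

**Theorem 2.2** *Let $d\ge1$ and let $f$ be any density, bounded or not. For every $t<M$,*
$$\mathbf P\big(f(\tau_n)\le t\mid X_1,\ldots,X_n\big)\to0\quad\text{a.s.}$$
*In particular, $f(\tau_n)\to M$ in probability.*

The extra step costs $n$ kernel evaluations. Since $\|\tau_n-\theta_n\|\le ah_n$, it preserves the strong consistency and the rate of convergence proved in [1].

### 2.3 Almost sure convergence

The convergence in probability in these theorems cannot be strengthened, whatever the method. An *estimate* $T_n$ is here any measurable $\mathbb R^d$-valued function of $X_1,\ldots,X_n$ and of an independent source of randomness, which may be shared by all $n$.

**Theorem 2.3** *Let $d\ge1$. If $f(T_n)\to f(\theta)$ in probability for every $f\in\mathcal C$, then there is $f\in\mathcal C$ such that*
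$$\liminf_{n\to\infty}f(T_n)=0\quad\text{a.s.}$$

For $f\in\mathcal C$ with $\operatorname{diam}A(\varepsilon)\to0$, it follows from [1] that $f(\theta_n)\to f(\theta)$ a.s. Thus the diameter condition can be dropped for convergence of the height in probability, but no estimate can dispense with it for almost sure convergence.

## 3 Discussion

Condition (2.2) comes from a maximum principle. Put $\kappa=-K'(0+)$. Under (2.2), in the sense of distributions,
$$K''=-2\kappa\,\delta_0+J,\qquad\int J=2\kappa, \tag{3.1}$$
where $J$ is bounded and vanishes outside $[-a,a]$. Write $K_h=h^{-d}K(\cdot/h)$, and define $J_h$ likewise. If $f$ is continuous and $x$ maximizes $K_h*f$, the second derivative test gives $2\kappa f(x)\ge J_h*f(x)$. So $f(x)$ is close to $M$ as soon as $f$ is close to $M$ on average around $x$. Informally, the corner makes holes repel the maximizer. In dimension two or more, a small hole has too little volume to do so.

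This argument does not prove the theorem, because sampling noise dominates the repulsion at the scale $1/n$. At that scale $f_n$ behaves like an integrated random walk. Our proof shows that few observations of low density can be local maximizers over a long range. It then changes the slope of the walk by inserting observations, which shows that so few candidates are unlikely to contain the winner. We use the persistence bound of Sinai [17] and of Dembo, Ding and Gao [7]. Averaging over the slope of an integrated walk also appears in [7].

The choice of kernel for mode estimation has been studied through asymptotic mean squared error, notably by Eddy [10] and by Yamasaki and Tanaka [19]. Under the present criterion, the kernel decides consistency itself. The estimate $\tau_n$ is a randomized form of a mean shift step (Fukunaga and Hostetler [11]), which draws one neighbor instead of averaging them. Our counterexamples are built by successive perturbations, in the tradition of Devroye [9]. A gap between weak and strong universal consistency is known in the prediction of ergodic sequences (Ryabko [16]). Theorems 2.2 and 2.3 exhibit one for independent observations.

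We do not know whether (2.2) implies $f(\theta_n)\to\infty$ in probability for every unbounded $f$. Univariate kernels with further singularities inside $(0,a)$ are not covered either.

## 4 Proofs

We write $h=h_n$, $\lambda$ for Lebesgue measure, and $B(x,r)$ for an open ball. The observations are almost surely distinct, and we assume that they are.

### 4.1 A preliminary lemma

We use the following consequence of the Vapnik–Chervonenkis relative deviation inequalities [4, Theorem 5.1]. For any Borel set $E$ and $n\ge2$, with probability at least $1-n^{-2}$, all open or closed balls $B$ satisfy
$$\big|\#(S_n\cap B\cap E)-n\mathbf P(X_1\in B\cap E)\big|\le C_d\Big(\sqrt{n\mathbf P(X_1\in B\cap E)\log n}+\log n\Big). \tag{4.1}$$
Let $f_n^E$ be obtained from $f_n$ by keeping only the terms with $X_i\in E$.

**Lemma 4.1** *For $t<\infty$, there is a sequence $e_n\to0$, depending only on $t$, $K$ and $(h_n)$, such that*
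$$\mathbf P\big(\|f_n^E-K_h*(f\mathbf 1_E)\|_\infty>e_n\big)\le n^{-2}$$
*whenever $f\le t$ on $E$. Moreover, $\liminf_nf_n(\theta_n)\ge M$ a.s. If $M<\infty$, then $K_h*(M-f)(\theta_n)\to0$ a.s., and likewise for $\hat\theta_n$.*

**Proof of Lemma 4.1** The sets $\{K>s\}$, $0<s<K(0)$, are balls of radius at most $a$. Integrating (4.1) over $s$ and using (2.1) gives the first claim.

Now take $E=\{f\le t\}$ with $t$ an integer. By Lebesgue's differentiation theorem, $K_h*(f\mathbf 1_E)\to f\mathbf 1_E$ almost everywhere, hence a.s. at every $X_i$. By the Borel–Cantelli lemma, $\liminf_nf_n(\theta_n)\ge f(X_i)\mathbf 1_E(X_i)$ a.s. The supremum of the right side over $i$ and $t$ is a.s. equal to $M$. The last claim follows from the first two and $f_n(\hat\theta_n)\ge f_n(\theta_n)$. ■

### 4.2 Proof of Theorem 2.1: (iii) implies (i)

Assume (iii), and choose a version of $f$ with $f\le M<\infty$. In this subsection, $n$ is taken large enough, and the positive constants $c,C,C_0,C_1$ depend only on $K$.

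Rescale the observations by setting $Y_i=nMX_i$, and put $m=nMh$. Let $N(I)$ be the number of $Y_i$ in $I$, and let $\mu(I)=\mathbf EN(I)$. The measure $\mu$ has density $p(y)=f(y/(nM))/M\le1$. Define
$$H(t)=\frac m\kappa K\Big(\frac tm\Big),\qquad F(y)=\sum_{i=1}^nH(y-Y_i).$$
Then $F(nMx)$ is a positive multiple of $f_n(x)$. We have $|H'|\le C$ and $H(0)-H(t)\ge c\min(|t|,m)$. By (3.1),
$$F''=2D-2\sum_{i=1}^n\delta_{Y_i},\qquad D(y)=\frac1{2\kappa m}\sum_{i=1}^nJ\Big(\frac{y-Y_i}m\Big). \tag{4.2}$$

Let $\Lambda$ be the largest power of two not exceeding $\sqrt{m\log n}$. By (2.1), $\log n=\mathrm o(\Lambda)$ and $\Lambda=\mathrm o(m)$. Given a sequence $\eta_n\to0$, call $\vartheta\in\{Y_1,\ldots,Y_n\}$ *regular* if

- $\vartheta$ maximizes $F$ over the sample;
- $F\le F(\vartheta)$ and $|D-1|\le\eta_n$ on $[\vartheta-5\Lambda,\vartheta+5\Lambda]$;
- $|N(I)-\mu(I)|\le\eta_n\Lambda$ for every interval $I$ of length at most $9\Lambda$.

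**Lemma 4.2** *One can choose $\eta_n\to0$ so that $nM\theta_n$ is regular with probability tending to one. The same holds for $nM\hat\theta_n$.*

**Proof of Lemma 4.2** The third property follows from (4.1). Put $\vartheta=nM\theta_n$. Since $K$ is bounded below on compact subsets of $(-a,a)$ and $0\le M-f\le M$, Lemma 4.1 gives
$$\Delta_n:=\int_{-a}^a\big(M-f(\theta_n+ht)\big)\,\mathrm dt\to0\quad\text{a.s.}$$
Approximating $J$ uniformly by step functions on $[-a,a]$ and using (4.1), we get $\sup_x|2\kappa MD(nMx)-J_h*f(x)|\to0$ a.s. For $0<b<a$ and $|x-\theta_n|\le bh$,
$$|J_h*f(x)-2\kappa M|\le\|J\|_\infty(\Delta_n+bM).$$
Hence $|D-1|\le Cb+\mathrm o(1)$ on $[\vartheta-bm,\vartheta+bm]$. For small $b$, (4.2) shows that $F$ is strictly convex between consecutive observations in this interval. Since $\Delta_n\to0$, (4.1) shows that both intervals $\vartheta\pm[bm/2,bm]$ eventually contain observations. Therefore $F\le F(\vartheta)$ on $[\vartheta-bm/2,\vartheta+bm/2]$. As $b$ is arbitrarily small and $\Lambda=\mathrm o(m)$, the claim follows.

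The same argument applies to $nM\hat\theta_n$, which must be an observation by strict convexity. ■

Let $\vartheta$ be regular. The derivative of $F$ jumps by $-2$ at $\vartheta$, and $F(\vartheta+u)+F(\vartheta-u)\le2F(\vartheta)$ for $0\le u\le5\Lambda$. Thus (4.2) gives
$$-2\le F'(\vartheta+)\le0,\qquad\sum_{i=1}^n(u-|Y_i-\vartheta|)_+\ge(1-\eta_n)u^2\quad(0\le u\le5\Lambda). \tag{4.3}$$

Let $L$ be a power of two with $2\le L\le\Lambda$. A *cell* of scale $L$ is an interval $[iL,(i+1)L)$, $i\in\mathbb Z$. A *block* is a union of nine consecutive cells. Let $Q_L(\vartheta)$ be the block whose central cell contains $\vartheta$. These blocks are nested, and (4.3) with $u=4L$ gives
$$N(Q_L(\vartheta))\ge3L. \tag{4.4}$$
Call a block $Q$ *moderate* if $N(Q)\le2\mu(Q)$.

The next lemma says that a configuration which is very unlikely in a fixed block remains unlikely in the block selected by the maximizer.

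**Lemma 4.3** *For each block $Q$ of scale $L$ with $\mu(Q)>0$, let $\mathcal E_Q$ be a measurable family of finite subsets of $Q$. Suppose that, for all such $Q$ and all $N\le18L$, a sample of size $N$ from $\mu(\cdot\cap Q)/\mu(Q)$ belongs to $\mathcal E_Q$ with probability at most $\pi$. Then, outside an event of probability at most*
$$C_0L\exp(C_0L^2/m)\,\pi,$$
*there is no regular $\vartheta$ for which $Q=Q_L(\vartheta)$ is moderate and $\{Y_1,\ldots,Y_n\}\cap Q\in\mathcal E_Q$.*

**Proof of Lemma 4.3** Suppose that $\vartheta$ is regular and $Q=Q_L(\vartheta)$ is moderate. Put $N=N(Q)\le18L$. By (4.2) and (4.3), $|F'|\le CL$ on $Q$, so that $F\ge F(\vartheta)-CL^2$ on $Q$.

Replace the $N$ observations in $Q$ by any $N+j$ points of $Q$, where $1\le j\le L$. Let $\tilde F$ be the resulting sum, formed with the same $H$. As $H$ is Lipschitz,
$$|\tilde F(y)-F(y)-jH(y-\vartheta)|\le CL^2\quad\text{for all }y.$$
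At each new point, therefore, $\tilde F\ge F(\vartheta)+jH(0)-CL^2$. At an observation $y\notin Q$,
$$\tilde F(y)\le F(\vartheta)+jH(0)-cj\min(|y-\vartheta|,m)+CL^2.$$
Such an observation can maximize $\tilde F$ over the new sample only if $j\min(|y-\vartheta|,m)\le C_1L^2$. Choose $j=\lfloor C_1L^2/m\rfloor+1$, which is at most $L$ because $2\le L\le\Lambda=\mathrm o(m)$. Then every maximizer of $\tilde F$ over the new sample lies within $C_1L^2$ of $Q$.

Now fix $Q$ and an integer $N$ with $3L\le N\le2\mu(Q)$. Given $N(Q)=N$, the observations inside and outside $Q$ are independent. Let $O$ be the set of outside configurations given which, with positive probability, some regular $\vartheta$ has $Q_L(\vartheta)=Q$. Let $q$ be the conditional probability of $O$. Write $b(n,N)$ for the binomial probabilities with success parameter $\mu(Q)/n$, a parameter that we keep fixed when the sample is enlarged. The pair $(Q,N)$ contributes at most $b(n,N)q\pi$ to the probability in question, and
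$$\frac{b(n,N)}{b(n+j,N+j)}\le\Big(\frac{N+j}{\mu(Q)}\Big)^j\le3^j.$$

The number $b(n+j,N+j)q$ is the probability that $n+j$ independent copies of $Y_1$ have $N+j$ points in $Q$ and an outside configuration in $O$. These events are disjoint for different $N$. Each forces all maximizers over the enlarged sample to lie within $C_1L^2$ of $Q$, which can happen for at most $CL$ blocks at once. Summing over $N$ and $Q$ gives the bound $CL\,3^j\pi$. ■

We now descend from the scale $\Lambda$ to a fixed scale $\ell$, also a power of two.

**Lemma 4.4** *Let $G_{n,\ell}$ be the event that, for every regular $\vartheta$, the block $Q=Q_\ell(\vartheta)$ satisfies*
$$N(Q)\le(1+\ell^{-0.49})\mu(Q),\qquad N(I)\le\mu(I)+\ell^{0.51}\ \text{ for all intervals }I\subset Q. \tag{4.5}$$
*Then $\lim_{\ell\to\infty}\liminf_n\mathbf P(G_{n,\ell})=1$.*

**Proof of Lemma 4.4** Put $\rho(Q)=N(Q)/\mu(Q)$ and $\gamma_L=L^{-0.495}+6\sqrt{C_0L/m}$. Call a block $Q$ of scale $L$ *balanced* if
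$$|N(I)-\rho(Q)\mu(I)|\le\gamma_LL\quad\text{for all intervals }I\subset Q.$$
An empirical distribution function based on $N$ points has uniform error greater than $x$ with probability at most $2e^{-2Nx^2}$ (Massart [13]). Given $N(Q)=N\le18L$, the block is thus unbalanced with probability at most $2\exp(-\gamma_L^2L/36)$. By Lemma 4.3, outside an event of probability at most
$$\sum_{L\ge\ell}2C_0L\exp(-L^{0.01}/36),$$
every moderate block $Q_L(\vartheta)$ with $\vartheta$ regular and $\ell\le L\le\Lambda$ is balanced. This bound tends to zero as $\ell\to\infty$, and we work outside the exceptional event.

Take $\ell$ large, and then $n$ large, so that
$$\eta_n+2\sum_{\ell\le L\le\Lambda}\gamma_L\le\ell^{-0.49}/10,$$
the sum being over powers of two. Write $Q_L=Q_L(\vartheta)$. Regularity and (4.4) give $\rho(Q_\Lambda)\le1+\eta_n$. If $L>\ell$ and $Q_L$ is moderate, it is balanced, and
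$$3L/2\le N(Q_{L/2})\le2\mu(Q_{L/2})+L/2.$$
Hence $\mu(Q_{L/2})\ge L/2$, and so $\rho(Q_{L/2})\le\rho(Q_L)+2\gamma_L$. By downward induction, all these blocks are moderate and $\rho(Q_\ell)\le1+\ell^{-0.49}/10$. Since $Q_\ell$ is balanced and $\mu(Q_\ell)\le9\ell$, (4.5) follows. ■

**Proof of (i)** Fix $0<\varepsilon<1$ and let $\Gamma=\{p\le1-\varepsilon\}$. By Lemma 4.2, it suffices to show that the probability that $\Gamma$ contains a regular observation tends to zero. We fix a large $\ell$, let $n\to\infty$, and finally let $\ell\to\infty$.

*Step 1: the holes near the maximizer are small.* For a cell $W$ of scale $\ell$, put $W^\pm=W\pm2\ell$. Call $W$ *full* if
$$\int_{W^-\cup W\cup W^+}(1-p)\le5\ell^{0.51}.$$
This deterministic property implies $\mu(W^\pm)\ge\ell/2$ and $\lambda(\Gamma\cap W)\le5\ell^{0.51}/\varepsilon$.

On $G_{n,\ell}$, the cell containing a regular $\vartheta$ is full. Indeed, let $\Psi(t)=\int_{\vartheta-t}^{\vartheta+t}(1-p)$. By (4.3) with $u=4\ell$ and by (4.5),
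$$16\ell^2-1\le\int_0^{4\ell}N([\vartheta-t,\vartheta+t])\,\mathrm dt\le16\ell^2-\int_0^{4\ell}\Psi(t)\,\mathrm dt+4\ell^{1.51}.$$
As $\Psi$ is nonnegative and nondecreasing, $\Psi(3\ell)\le5\ell^{0.51}$.

*Step 2: the holes contain few candidates.* Let $r=\lfloor\ell^{1/5}\rfloor$. Call a point $y$ of a finite set $\xi\subset\mathbb R$ *crowded* if
$$\sum_{z\in\xi}(u-|z-y|)_+\ge u^2-1\qquad\text{for }u=1,\ldots,r. \tag{4.6}$$
This depends only on the points within distance $r$ of $y$. By (4.3), a regular observation is crowded.

Let $V(W)$ be the number of crowded observations in $\Gamma\cap W$. For the block $Q$ with central cell $W$, let $\mathcal E_Q$ be empty if $W$ is not full. Otherwise let it consist of the configurations with $N(Q)\le(1+\ell^{-0.49})\mu(Q)$ and $V(W)>\ell^{0.48}$. By Proposition A.1, Lemma 4.3 applies with $\pi=C\ell\,2^{-\ell^{0.01}}$.

For a full cell $W$, define $A_W$ as the event that
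$$\Gamma\cap W\text{ contains a regular observation},\qquad V(W)\le\ell^{0.48},\qquad N(W^\pm)\le\mu(W^\pm)+\ell^{0.51}.$$
We have shown that
$$\mathbf P(\Gamma\text{ contains a regular observation})\le\mathbf P(G_{n,\ell}^c)+C\ell^2\,2^{-\ell^{0.01}}+\sum_{W\text{ full}}\mathbf P(A_W). \tag{4.7}$$

*Step 3: changing the slope.* Let $R=\lfloor\ell^{0.49}\rfloor$ and $s\in\{0,\ldots,R\}$. Take $n+R$ independent copies of $Y_1$, and use tildes for quantities computed from this enlarged sample, with the same $H$. Suppose that the first $n$ points realize $A_W$, with regular observation $\vartheta\in\Gamma\cap W$, that the next $s$ fall in $W^+$, and that the last $R-s$ fall in $W^-$. Then:

(a) every maximizer of $\tilde F$ over the enlarged sample lies within $6\ell$ of $W$;

(b) $\tilde V(W)\le\ell^{0.48}$;

(c) some crowded observation $y\in\Gamma\cap W$ has $\tilde F'(y+)-(2s-R)\in[-3,1]$;

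(d) $\tilde N(W^\pm)\le(1+4\ell^{-0.49})\mu(W^\pm)$.

To see (a), note that each added point $z$ has $|z-\vartheta|<3\ell$. Hence $H(y-z)<H(\vartheta-z)$ when $|y-\vartheta|>6\ell$. Property (b) holds because the added points are farther than $r$ from $W$. For (c), take $y=\vartheta$, and use (4.3) and the fact that $H'(t)\to-\operatorname{sign}t$ uniformly on $0<|t|\le3\ell$. Finally, (d) follows from $\mu(W^\pm)\ge\ell/2$.

Let $\tilde A_{W,s}$ be the event (a)–(d). It does not depend on the order of the enlarged sample. Given the unordered sample, the last $R$ points fall as prescribed with probability at most $\tilde N(W^+)^s\tilde N(W^-)^{R-s}n^{-R}$. By (d),
$$\mathbf P(A_W)\,\frac{\mu(W^+)^s\mu(W^-)^{R-s}}{n^R}\le(1+4\ell^{-0.49})^R\,\frac{\mu(W^+)^s\mu(W^-)^{R-s}}{n^R}\,\mathbf P(\tilde A_{W,s}).$$
Thus $\mathbf P(A_W)\le e^4\,\mathbf P(\tilde A_{W,s})$ for every $s$.

For any enlarged sample, at most $14$ cells satisfy (a). A cell satisfying (b) offers at most $\ell^{0.48}$ points $y$ for (c), and each such point satisfies (c) for at most three values of $s$. Therefore
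$$(R+1)\sum_{W\text{ full}}\mathbf P(A_W)\le e^4\,\mathbf E\sum_{W,s}\mathbf 1_{\tilde A_{W,s}}\le42\,e^4\ell^{0.48}.$$
The last term of (4.7) is thus at most $42e^4\ell^{-0.01}$. Letting $n\to\infty$ and then $\ell\to\infty$ proves (i), for both $\theta_n$ and $\hat\theta_n$. ■

### 4.3 Proof of Theorem 2.1: the counterexamples

Clearly (i) implies (ii). It remains to construct $f$ when (iii) fails. We first find a profile whose smoothed version is largest inside a hole.

**Lemma 4.5** *Suppose that* (iii) *fails. There is $\beta\in[0,1)$, equal to zero if $d\ge2$ or $K'(0+)=0$, with the following property. For every $0<\varepsilon<1$, there are $\rho>0$ and a continuous, compactly supported $u:\mathbb R^d\to[0,1]$ such that*
$$0<u\le\beta+\varepsilon\ \text{ on }B(0,\rho),\qquad K*u(0)>1-\varepsilon,\qquad\sup_{\|y\|\ge\rho}K*u(y)<K*u(0).$$

**Proof of Lemma 4.5** Define $\omega(\|x\|)=K(0)-K(x)$ and, for $0<\rho<a$,
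$$q(\rho)=\lambda(B(0,\rho))\sup_{t\ge\rho}\frac{\omega(2t)}{\min(t,a)^2}.$$
Suppose that $0\le u_0\le1$ and that, for some $c_1>0$,
$$K*u_0(0)-K*u_0(y)\ge c_1\min(\|y\|,a)^2\quad\text{for all }y. \tag{4.8}$$
Put $u_1(x)=u_0(x)(1-c\mathbf 1_{\{\|x\|\le\rho\}})$, with $0<c<1$. If $\|z\|\le\rho\le\|y\|$, then $K(z)-K(y-z)\le\omega(2\|y\|)$. Hence
$$K*u_1(0)-K*u_1(y)\ge\big(c_1-cq(\rho)\big)\min(\|y\|,a)^2\quad\text{for }\|y\|\ge\rho. \tag{4.9}$$

Assume first that $d\ge2$, or that $d=1$ and $K'(0+)=0$. Then $q(\rho)\to0$ as $\rho\to0$. This follows by splitting the supremum at a small fixed $t_0$, and using $\omega(t)=\mathrm o(1)$ or $\omega(t)=\mathrm o(t)$ respectively. Take $u_0(y)=(1-\|y\|^2/b^2)_+$ with $b\ge4a$, so that $K*u_0(0)\ge1-a^2/b^2$. For $\|y\|\le b-a$, the left side of (4.8) equals $\|y\|^2/b^2$. For larger $\|y\|$, we have $K*u_0(y)\le1-4a^2/b^2$. Thus (4.8) holds with $c_1=b^{-2}$. Choose $c=1-\varepsilon$, then $b$ large, then $\rho$ small.

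In the remaining case, $d=1$ and $(K(a-),K'(a-))\ne(0,0)$. Then $K(a-t)/t$ is bounded away from zero on $(0,a)$. For $u_0=\mathbf 1_{[-a,a]}$, we have $K*u_0(0)=1$ and $1-K*u_0(y)=\int_{a-|y|}^\infty K$, which gives (4.8). Here $q$ is bounded, since $\omega(2t)\le C\min(t,a)$. Fix $c$ with $c\sup q<c_1$, set $\beta=1-c$, and take $\rho$ small.

In both cases, (4.9) shows that $u_1$ has all the required properties except continuity. Approximate it in $L^1$ by a continuous, compactly supported $u$ with values in $[0,1]$ that equals $u_1$ on $\{\|x\|\le\rho\}$. As $K$ is bounded, $K*u$ is uniformly close to $K*u_1$, and the strict inequalities persist. ■

The next construction will also serve for Theorem 2.3. Fix a continuous, compactly supported density $\chi\le1/2$ that vanishes on $B(0,1)$. For $g\ge0$ with $\int g\le1$, write $[g]=g+(1-\int g)\chi$. Fix balls $B_k=B(z_k,1)$, $k\ge2$, disjoint from one another, from $B(0,1)$ and from the support of $\chi$.

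Once an integer $n_k$ has been chosen, put $\varphi_k(x)=2^{-k}(1-\|x\|/r_k)_+$, with $r_k\le1$ so small that $\int\varphi_k\le2^{-k-2}/n_k$. Start from $n_1=1$ and $g_1=\varphi_1$. *Stage $k\ge2$* consists in choosing

- a continuous function $s_k$, vanishing outside $B_k$, with $0\le s_k\le1-2^{-k}$ and $\int s_k\le2^{-k-2}/n_{k-1}$;
- an integer $n_k>n_{k-1}$;
- an event $E_k$, determined by $X_1,\ldots,X_{n_k}$ and any auxiliary randomness, whose probability under the density $[g_{k-1}+s_k]$ is at least $1-2^{-k}$.

We then set $g_k=g_{k-1}+s_k+\varphi_k$. Note that $[g_{k-1}+s_k]$ equals $s_k$ on $B_k$ and is at most $1-2^{1-k}$ elsewhere.

**Lemma 4.6** *If all stages can be carried out, then $f=[\lim_kg_k]$ belongs to $\mathcal C$, has maximum $f(0)=1$, and equals $s_k$ on $B_k$. Under $f$, almost surely, $E_k$ occurs for all large $k$.*

**Proof of Lemma 4.6** The integral of $\lim_kg_k$ is at most $3/8$. The series $\sum\varphi_k$ converges uniformly and reaches $1$ only at the origin. The sum $\sum s_k$ is locally finite and everywhere less than $1$. This proves the first claims.

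The total variation distance between $f$ and $[g_{k-1}+s_k]$ is at most
$$\int\varphi_k+\sum_{j>k}\int(s_j+\varphi_j)\le2^{-k}/n_k.$$
Hence $E_k$ has probability at least $1-2^{1-k}$ under $f$, and the Borel–Cantelli lemma applies. ■

**End of the proof of Theorem 2.1** At stage $k$, take $u$ and $\rho$ from Lemma 4.5, with $\varepsilon\le1/k$ so small that $(1-2^{-k})(1-\varepsilon)>1-2^{1-k}$. For large $n$, the function
$$s(x)=(1-2^{-k})\,u\big((x-z_k)/h_n\big)$$
meets the requirements on $s_k$. Put $v=[g_{k-1}+s]\le1$. For large $n$, $K_h*v(x)$ equals $(1-2^{-k})K*u((x-z_k)/h)$ on $B(z_k,1/2)$, and is at most $1-2^{1-k}$ elsewhere. Since $K*u$ is continuous, there are $\delta>0$ and $0<\rho'<\rho$, independent of $n$, such that
$$\inf_{B(z_k,\rho'h)}K_h*v\ge\delta+\sup_{B(z_k,\rho h)^c}K_h*v.$$

The ball $B(z_k,\rho'h)$ has probability of order $h^d$ under $v$, so it contains an observation with probability tending to one. The first bound of Lemma 4.1 is uniform over densities bounded by $1$. Hence, with probability tending to one, every maximizer of $f_n$, over $S_n$ or over $\mathbb R^d$, lies in $B(z_k,\rho h)$. Take this event as $E_k$, and $s$ as $s_k$, for a sufficiently large $n=n_k$.

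Lemma 4.6 now gives $f\in\mathcal C$ with $f(\theta)=1$ and $\limsup_kf(\theta_{n_k})\le\beta$ a.s. The same holds for $\hat\theta_{n_k}$. ■

### 4.4 Proof of Theorem 2.2

Let $0\le t<M$ and $E=\{f\le t\}$. By Lemma 4.1, almost surely,
$$\mathbf P(\tau_n\in E\mid X_1,\ldots,X_n)=\frac{f_n^E(\theta_n)}{f_n(\theta_n)}=\frac{K_h*(f\mathbf 1_E)(\theta_n)+\mathrm o(1)}{f_n(\theta_n)},$$
and the denominator has lower limit at least $M$. If $M=\infty$, it is enough to note that the numerator is at most $t+\mathrm o(1)$. If $M<\infty$, then $f\mathbf 1_E\le t(M-f)/(M-t)$ almost everywhere, so the numerator tends to zero by the last claim of Lemma 4.1. ■

### 4.5 Proof of Theorem 2.3

We carry out stage $k$ of the construction of Section 4.3 in a different way.

*Step 1: the estimate visits many points.* Put $b_0=1-3\cdot2^{-k-1}$ and $b=(1-2^{-k})/b_0\in(1,2)$. Under standard Gaussian sampling, the laws of the $T_n$ have countably many atoms in all. Choose $z\in B(z_k,1/2)$ outside this countable set. By absolute continuity, $\mathbf P(T_n=z)=0$ for every $n$ and every sampling density.

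Let $\psi(x)=b_0(1-\|x-z\|/\sigma)_+$, with $\sigma\le1/2$ so small that $2\int\psi\le2^{-k-2}/n_{k-1}$. The density $v=[g_{k-1}+\psi]$ is continuous and compactly supported, with unique maximizer $z$. By hypothesis, $T_n\to z$ in probability under $v$, hence almost surely along a subsequence. Since $T_n\ne z$, the sequence $(T_n)$ almost surely takes infinitely many values in $B_k$.

Consequently, for any $R$, there is $n_k$ such that the set
$$\mathcal T=\{T_n:n_{k-1}<n\le n_k\}\cap B_k$$
has at least $R$ elements with probability at least $1-2^{-k-2}$ under $v$.

*Step 2: one of these points falls in a hole.* Let $\zeta_j$, $j\in\mathbb Z^d$, be independent variables with values in $\{1/k,b\}$ and mean $1$. For $\delta>0$, define the continuous random function
$$w(x)=\sum_{j\in\mathbb Z^d}\zeta_j\prod_{i=1}^d\big(1-|x_i/\delta-j_i|\big)_+ .$$
Each $w(x)$ is a convex combination of at most $2^d$ of the $\zeta_j$. Thus $\mathbf Ew(x)=1$ and
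$$\mathbf P(w(x)=1/k)\ge q:=\mathbf P(\zeta_0=1/k)^{2^d}>0.$$
The values of $w$ at points whose mutual sup-norm distances exceed $2\delta$ are independent. Choose $R$ with $(1-q/k)^R\le2^{-k-2}$, and then $n_k$ as in Step 1.

For each realization of $w$, the function $s_k=\psi w$ meets the requirements of stage $k$. Let $E_k$ be the event that $w=1/k$ at some point of $\mathcal T$. Let $\bar w$ equal $w$ on $B_k$ and $1$ elsewhere. Then
$$[g_{k-1}+s_k]=v\bar w-\Big(\int\psi(w-1)\Big)\chi,$$
and the integral tends to zero in mean square as $\delta\to0$. With $n_k$ fixed, it follows that
$$\mathbf E_w\mathbf P_{[g_{k-1}+s_k]}(E_k^c)=\mathbf E_v\mathbf E_w\Big[\prod_{i\le n_k}\bar w(X_i)\prod_{x\in\mathcal T}\mathbf 1_{\{w(x)\ne1/k\}}\Big]+\mathrm o(1).$$

Fix the data and the auxiliary randomness. For small $\delta$, the inner expectation factorizes over the distinct points involved. An observation outside $\mathcal T$ contributes $1$. A point of $\mathcal T$ contributes at most $1-q/k$ if it is an observation, and at most $1-q$ otherwise. The integrand is bounded by $2^{n_k}$, so Fatou's lemma gives
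$$\limsup_{\delta\to0}\mathbf E_w\mathbf P_{[g_{k-1}+s_k]}(E_k^c)\le2^{-k-2}+(1-q/k)^R<2^{-k}.$$
Some $\delta$ and some realization of $w$ therefore complete stage $k$.

Under the density $f\in\mathcal C$ of Lemma 4.6, almost surely, for every large $k$ there is $n\in(n_{k-1},n_k]$ with $f(T_n)\le1/k$. ■

## A Appendix: on the number of crowded points

We keep the notation of Section 4.2. We need the following result of Dembo, Ding and Gao [7, Theorem 1.1]. If $(Z_i)$ is a random walk started at zero, with centered i.i.d. steps of finite positive variance, then
$$\mathbf P(Z_1+\cdots+Z_u>0\text{ for }u=1,\ldots,r)\le Cr^{-1/4}, \tag{A.1}$$
where $C$ depends only on the law of the steps.

**Proposition A.1** *Let $W$ be a full cell of scale $\ell$, let $Q$ be the block centered on $W$, and let $N\le(1+\ell^{-0.49})\mu(Q)$. For $\ell\ge\ell_0(\varepsilon)$, a sample of size $N$ from $\mu(\cdot\cap Q)/\mu(Q)$ has more than $\ell^{0.48}$ crowded points in $\Gamma\cap W$ with probability at most $C\ell\,2^{-\ell^{0.01}}$.*

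**Proof of Proposition A.1** Let $\Pi$ be a Poisson process on $Q$ with intensity $(1+\ell^{-0.49})p$. It has at least $N$ points with probability at least $1/2$, and adding points cannot reduce the number of crowded ones. It is therefore enough to prove the bound for $\Pi$.

We first bound the probability that a fixed $y$ is crowded in $\Pi\cup\{y\}$. We may embed $\Pi$ in the union of two independent homogeneous Poisson processes on $\mathbb R$, of rates $1$ and $\ell^{-0.49}$. The second has a point within $r$ of $y$ with probability at most $2\ell^{-0.29}$. For the first, let $\nu_j$ be the number of points whose distance from $y$ lies in $(j-1,j]$. The $\nu_j$ are independent Poisson variables with mean $2$. Put $Z_i=\sum_{j\le i}(\nu_j-2)$.

If the second process has no point within $r$ of $y$, the left side of (4.6) is at most
$$u+\sum_{j\le u}(u-j+1)\nu_j=u^2+2u+\sum_{i\le u}Z_i .$$
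So (4.6) forces $\sum_{i\le u}(4+Z_i)>0$ for $u=1,\ldots,r$. A step of the walk equals $4$ with positive probability. Prefixing such a step and applying (A.1), we conclude that $y$ is crowded with probability at most $C\ell^{-0.05}$. By the Mecke formula, the expected number of crowded points of $\Pi$ in $\Gamma\cap W$ is at most
$$C\ell^{-0.05}\lambda(\Gamma\cap W)\le C\ell^{0.46}/\varepsilon.$$

Split $W$ into unit intervals $[i,i+1)$, and let $U_i$ be the indicator that $[i,i+1)\cap\Gamma$ contains a crowded point. Within each residue class modulo $2r+1$, the $U_i$ are independent. Recall Chernoff's bound: if $U$ is Poisson or a sum of independent indicators, then $\mathbf P(U\ge t)\le2^{-t}$ for $t\ge6\mathbf EU$. Apply it to each residue class, and to the number of points in each unit interval. Outside an event of probability at most $(\ell+2r+1)2^{-\ell^{0.01}}$, each unit interval contains at most $\ell^{0.01}$ points, and
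$$\sum_iU_i\le C\ell^{0.46}/\varepsilon+(2r+1)\ell^{0.01}.$$
There are then at most $C\ell^{0.47}/\varepsilon$ crowded points in $\Gamma\cap W$, which is less than $\ell^{0.48}$ for large $\ell$. ■
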